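# Control of the Kawahara equation with an overdetermination condition: the case of disjoint supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kawahara equation on the right half-line, with zero initial and boundary data and a source $f(t)g(x)$. We ask which functions $\varphi(t)$ can be prescribed as the integral of the solution against a weight $\omega$ supported away from $g$. The profile $g$ has compact support, bounded variation and at least one jump. The weight is smooth, nonnegative and compactly supported on one side of $g$. For the linear equation, only functions that are flat at $t=0$ occur. For the nonlinear equation, we prove that a smooth $\varphi$ with a zero of finite order $m$ at $t=0$ can be prescribed on some interval $[0,T_0]$, by a control $f\in L^p$ with $2\le p\le\infty$, if and only if the weight lies to the left of the source, $\varphi^{(m)}(0)<0$ and $m>7/2-2/p$. In that case there is a continuum of such controls.

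## 1. Introduction

### 1.1. Model under consideration

The Kawahara equation [14] describes long, weakly nonlinear waves when third order dispersion is weak, as for capillary-gravity waves near the critical Bond number. We study a medium that is initially at rest and is driven by a source of fixed shape:

$$
\begin{cases}
u_t+\alpha u_x+\beta u_{xxx}-u_{xxxxx}+uu_x=f(t)g(x)&\text{in }(0,T)\times\mathbb R^+,\\
u(t,0)=u_x(t,0)=0&\text{on }(0,T),\\
u(0,x)=0&\text{in }\mathbb R^+.
\end{cases}\tag{1.1}
$$

Here $\alpha,\beta\in\mathbb R$. The real control $f$ is to be chosen so that the *output* $Y_f$ satisfies the integral overdetermination condition

$$
Y_f(t):=\int_{\mathbb R^+}u(t,x)\omega(x)\,dx=\varphi(t).\tag{1.2}
$$

### 1.2. Framework of the problems

Capistrano-Filho, de Sousa and Gallego [6] solved this problem for compatible targets $\varphi\in W^{1,p}$, for small data or a short time, with a unique control in the small data case. Their basic hypothesis, for time-independent $g$, is

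$$
\int_{\mathbb R^+}g\,\omega\,dx\neq0 .\tag{1.3}
$$

It makes $f$ appear in the formula for $Y_f'$, and it forces the measurement to overlap the source. We ask what happens when the measurement is made at a distance. Throughout the paper we assume the following.

**(H1)** The real function $g\in BV(\mathbb R)$ is supported in $[x_1,x_2]\subset(0,\infty)$ and has at least one jump. An example is the indicator function of an interval.

**(H2)** The weight $\omega\in C_c^\infty(0,\infty)$ is nonnegative, $\int\omega=1$, and its support lies in $(0,x_1)$ ("on the left") or in $(x_2,\infty)$ ("on the right").

No derivative of $Y_f$ now contains $f$ explicitly. For the linear equation, every output is $C^\infty$ and flat at $t=0$ (Section 4.1), so not even a nonzero polynomial can be prescribed.

**Problem $\mathcal A$.** Can the nonlinear equation follow a target that is not flat?

**Problem $\mathcal B$.** If so, does the target determine the control?

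**Problem $\mathcal C$.** Exactly which smooth non-flat targets can be followed, for a short time, with $f\in L^p$?

### 1.3. Main results

A *solution* of (1.1) means a solution in $H^1(0,T;L^2(\mathbb R^+))\cap L^2(0,T;H^5(\mathbb R^+))$. By Lemma 2.1, each $f\in L^2$ produces exactly one for a short time. We say that $\varphi$ has *order* $m$ if $\varphi^{(k)}(0)=0$ for $k<m$ and $\varphi^{(m)}(0)\ne0$.

The first result answers Problems $\mathcal A$ and $\mathcal B$.

**Theorem 1.1.** *Assume (H1) and (H2), with $\omega$ on the left. Let $m\ge3$, and let $\varphi\in C^{\max(m,4)}([0,T])$ have order $m$, with $\varphi^{(m)}(0)<0$. Then there are $T_0\in(0,T]$ and controls $f^\theta\in C((0,T_0])$, $\theta\in[0,2\pi)$, with*

$$|f^\theta(t)|\le Ct^{\frac m2-\frac74},$$

*whose solutions exist and satisfy (1.2) on $[0,T_0]$. No two of these controls agree on any interval $(0,\delta)$.*

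The second result shows that the side, the sign and the exponent are all forced.

**Theorem 1.2.** *Assume (H1) and (H2). Let $u$ solve (1.1) on $[0,T]$ with $f\in L^2(0,T)$, and let $J\in\mathbb N$. There is a constant $C$ such that the following hold for all large real $z$.*

*(i) If $\omega$ is on the right, then $\left|\int_0^Te^{-zt}Y_f\,dt\right|\le Cz^{-J}$.*

*(ii) If $\omega$ is on the left, then*

$$
-Cz^{-7/2}\int_0^Te^{-zt}f^2\,dt-Cz^{-J}\ \le\ \int_0^Te^{-zt}Y_f\,dt\ \le\ Cz^{-J}.
$$

Together they solve Problem $\mathcal C$.

**Corollary 1.3.** *Assume (H1) and (H2). Let $p\in[2,\infty]$, and let $\varphi\in C^{\max(m,4)}([0,T])$ have order $m\geq1$. Condition (1.2) can be satisfied on some interval $[0,T_0]$ with $f\in L^p(0,T_0)$ if and only if*

$$
\omega\text{ is on the left},\qquad\varphi^{(m)}(0)<0,\qquad m>\frac72-\frac2p .
$$

*In that case a continuum of controls satisfies it.*

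For example, let $\omega$ be on the left. The target $-t^4$ can be followed for a short time with continuous controls, whereas $t^4$ cannot be followed with any control in $L^2$. The target $-t^3$ can be followed with $f\in L^p$ exactly when $p<4$.

### 1.4. Historical background

Integral overdetermination is classical in inverse problems [20]. Faminskii [9, 10] used it as a control objective for the KdV equation. The Kawahara equation is treated in [5, 6, 18], and more general odd order equations in the recent papers of Balashov and Faminskii [1, 2]. To our knowledge, all results of this type assume (1.3), or an analogous condition that makes the control appear in $Y_f'$.

Outputs measured away from the control are the subject of tracking controllability. For the heat equation, Laroche, Martin and Rouchon [15] track flat Gevrey functions; see also Bárcena-Petisco and Zuazua [3]. Davron and Lissy [8] identify the exact trackable class in one dimension. The flatness method is applied to the linear KdV equation in [19]. The targets of Theorem 1.1 lie outside all classes of flat functions.

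Several ideas used below have precedents.

- Coron and Crépeau [7] used the nonlinear term to recover directions lost by the linearized KdV equation.
- Marbach [17] and Beauchard and Marbach [4] found signed quadratic drifts measured by fractional negative Sobolev norms. The paper [4] also constructs a parabolic system in which infinitely many directions are recovered quadratically. These results, like [7], concern the final state, while (1.2) is imposed at every time.
- Producing a signed quantity as a sum of squares of fast oscillations goes back to Nash [21]. Treating all frequencies at once by a fixed point is in the spirit of Källén [13] and Hörmander [12]. Convex integration has recently produced non-unique weak solutions of gKdV [11]. Here the state is unique for each control, and it is the control that is not unique.

### 1.5. Heuristic and outline of the article

A control of amplitude $F$ and frequency $\xi^5$ emits from the jumps of $g$ a wave of amplitude about $F\xi^{-5}$. This wave travels to the left with group speed $c\approx5\xi^4$. Averaging the equation gives $\bar u_t+\frac12(\overline{u^2})_x\approx0$. Since $\overline{u^2}$ is a function of $x+ct$,

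$$\bar u\approx-\frac{\overline{u^2}}{2c}\sim-F^2\xi^{-14}.$$

This depression is the analogue of the set-down under a group of water waves described by Longuet-Higgins and Stewart [16]. A smooth weight filters out the wave but records the depression. Only waves with $\xi^4\gtrsim1/t$ have arrived by time $t$, which suggests both the sign and the power $t^{7/2}$. To follow a target exactly, we use one wave for each of its dyadic frequencies.

Section 2 contains the linear estimates and the local theory. Section 3 contains three key lemmas. The main results are proved in Section 4, and Section 5 discusses their scope.

## 2. Preliminaries

Functions of time are extended by zero to $t<0$. We write

$$\hat F(\zeta)=\int_0^\infty e^{-\zeta t}F\,dt,\qquad \mathcal IF(t)=\int_0^tF,\qquad \tilde g(\xi)=\int e^{-i\xi y}g(y)\,dy.$$

Put $P(\mu)=\alpha\mu+\beta\mu^3-\mu^5$ and $L=P(\partial_x)$. We fix a compact interval $I\subset(0,x_1)$, which contains $\operatorname{supp}\omega$ in its interior when $\omega$ is on the left.

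### 2.1. The Green function

Let $\operatorname{Re}\zeta\ge\sigma$, with $\sigma$ large and fixed, and put $\lambda=|\zeta|^{1/5}$. Let $\phi$ be the inverse near infinity of $\mu\mapsto\mu(1-\beta\mu^{-2}-\alpha\mu^{-4})^{1/5}$. The roots of $\zeta+P(\mu)=0$ are

$$\mu_j=\phi(e^{2\pi ij/5}\zeta^{1/5}),\qquad|j|\le2 .$$

The map $\phi$ preserves the imaginary axis, and $\phi(w)=w+O(1/w)$. Hence $\operatorname{Re}\phi(w)=(1+o(1))\operatorname{Re}w$. In particular $\operatorname{Re}\mu_j>0$ for $|j|\le1$, and $\operatorname{Re}\mu_{\pm2}<0$.

The *propagating root* is $\mu=\mu_1$ if $\operatorname{Im}\zeta\ge0$, and $\mu=\mu_{-1}$ otherwise. It satisfies

$$
\kappa:=\operatorname{Re}\mu\asymp\lambda^{-4}\operatorname{Re}\zeta,\tag{2.1}
$$

while $|\operatorname{Re}\mu_j|\ge c\lambda$ for the other four roots. Put $\gamma_j=-1/P'(\mu_j)$ and $\gamma=-1/P'(\mu)$. Then $d\mu_j/d\zeta=\gamma_j=O(\lambda^{-4})$ and $d^2\mu_j/d\zeta^2=O(\lambda^{-9})$.

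The Green function of $\zeta+L$, with the boundary conditions of (1.1), is

$$
G=\mathbf 1_{x<y}\sum_{|j|\le1}\gamma_je^{\mu_j(x-y)}-\mathbf 1_{x>y}\sum_{|l|=2}\gamma_le^{\mu_l(x-y)}-\sum_{|j|\le1,\ |l|=2}\gamma_j\frac{\mu_j-\mu_{-l}}{\mu_l-\mu_{-l}}e^{\mu_lx-\mu_jy}.
$$

Indeed, the first two sums are the fundamental solution on the line, computed by residues. The last sum cancels its value and its $x$-derivative at $x=0$. The function $G$ is $C^3$ across the diagonal.

Put $\Gamma(\zeta,x)=\int G\,g(y)\,dy$. Then

$$
|\partial_x^k\partial_yG|\le C_k\lambda^{k-3}e^{-c\lambda(x-y)_+},\qquad|\partial_x^k\Gamma|\le C_k\lambda^{k-5}e^{-c\lambda(x-x_2)_+}.\tag{2.2}
$$

The first bound holds for $x\ne y$. The second holds if $k\le4$ or $x\in I$, and follows by integrating each exponential by parts against $g\in BV$. We take $\sigma$ so large that $c\lambda\ge1$.

For $x\in I$, isolating the propagating root gives

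$$
\partial_yG=-\gamma\mu e^{\mu(x-y)}\mathbf 1_{x<y}+O\big(\lambda^{-3}e^{-c\lambda|x-y|}+e^{-c\lambda}\big),\tag{2.3}
$$

$$
\Gamma=\frac\gamma\mu\int e^{\mu(x-y)}\,dg(y)+O(e^{-c\lambda}).\tag{2.4}
$$

The remainder in (2.4) may be differentiated in $x$.

### 2.2. Well-posedness and smoothing

Let $\mathcal H^r$ be the space of functions vanishing for $t<0$ with $\|F\|_r:=\|e^{-\sigma t}F\|_{H^r(\mathbb R)}<\infty$. Let $X^r$ be the space of continuous maps $[0,\infty)\to\mathcal H^r$ with finite norm $\sup_xe^x\|u(\cdot,x)\|_r$. Define

$$
\widehat{\mathcal Sf}=\hat f\,\Gamma,\qquad\widehat{\mathcal DF}(\zeta,x)=\int_0^\infty\partial_yG\ \hat F(\zeta,y)\,dy .
$$

These operators are real, and they are causal by the Paley–Wiener theorem. They solve the linear problem with sources $fg$ and $-F_x$, respectively. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,2]$.

**Lemma 2.1.** *Let $r\ge1$ and let $\|f\|_{r-1}$ be small. Then*

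$$
u=\mathcal Sf+\tfrac12\mathcal D(\chi(t)u^2)\tag{2.5}
$$

*has a solution with $\|u\|_{X^r}\le C\|f\|_{r-1}$, depending continuously on $f$. For each $T\le2$, it is the only solution of (1.1) on $[0,T]$.*

*Proof.* By (2.2) and Minkowski's inequality,

$$
\|\mathcal Sf\|_{X^r}\le C\|f\|_{r-1},\qquad\|\mathcal DF\|_{X^{r+3/5}}\le C\int_0^\infty e^y\|F(\cdot,y)\|_r\,dy.\tag{2.6}
$$

Since $H^r$ is an algebra, $\|\chi u_1u_2(\cdot,y)\|_r\le Ce^{-2y}\|u_1\|_{X^r}\|u_2\|_{X^r}$. The contraction principle therefore applies.

The fixed point satisfies $u_t+Lu+\chi uu_x=fg$, with zero initial and boundary data. By (2.2), $\partial_x^ku\in X^0$ for $k\le3$. The equation then gives $u\in L^2(0,2;H^5)$.

Finally, the difference $D$ of two solutions $u_1,u_2$ satisfies

$$\frac d{dt}\|D\|_{L^2}^2=-D_{xx}(t,0)^2-\frac12\int(u_1+u_2)_xD^2\,dx,$$

and Gronwall's lemma gives $D=0$. ∎

**Lemma 2.2.** *Let $s\ge6$ be an integer, let $r=\frac s5-\frac1{50}$, and let $f,u$ be as in Lemma 2.1. Then $w=u-\mathcal Sf$ satisfies*

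$$\sup_{t\le2}\|\partial_x^kw(t,\cdot)\|_{C^{1/5}(I)}\le C\|f\|_{r-1},\qquad0\le k\le s.$$

*If also $f\in C_c^\infty(0,\infty)$, then $u$ and $\mathcal Sf$ are smooth on $\mathbb R\times I$.*

*Proof.* We claim that

$$\sup_{x\in I}\|\partial_x^kw(\cdot,x)\|_{r+(3-k)/5}\le C\|f\|_{r-1},\qquad0\le k\le s+1.$$

For $k\le4$ this follows from (2.2). When $k=4$, the jump of the kernel adds a multiple of $\chi u^2\in\mathcal H^r$. For $k\ge5$ we use induction and

$$\partial_x^kw=\partial_x^{k-5}(w_t+\alpha w_x+\beta w_{xxx})+\tfrac12\chi\,\partial_x^{k-4}(u^2).$$

By (2.2) and the induction hypothesis, the derivatives of $u$ of order at most $k-4$ are bounded in $\mathcal H^{r-(k-4)/5}$. This index exceeds $1/2$, so the algebra property proves the claim.

Thus, for $k\le s$, the function $\partial_x^kw$ is bounded on $I$ with values in $\mathcal H^{0.58}$, and Lipschitz with values in $\mathcal H^{0.38}$. By interpolation it is $C^{1/5}$ with values in $\mathcal H^{0.54}\subset C([0,2])$.

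If $f\in C_c^\infty(0,\infty)$, repeated use of (2.6) gives $u\in X^{r'}$ for every $r'$. The same induction then gives smoothness. ∎

## 3. Key lemmas

A time derivative of $u$ costs five space derivatives. The first lemma shows that a time derivative of

$$E_\psi(u)=\int u^2\psi\,dx$$

costs only two on each factor, and that the nonlinear terms are of lower order. The case $j=1$ is Kato's familiar smoothing identity.

**Lemma 3.1.** *Let $\psi$ be smooth and supported in the interior of $I$, and let $j\ge1$. There are a quadratic form $Q_j$ in $u,\dots,\partial_x^{2j}u$ and a polynomial $R_j$ in $u,\dots,\partial_x^{2j-2}u$, with no terms of degree below three, such that*

$$\frac{d^j}{dt^j}E_\psi(u)=\int\big(Q_j(u)+\varepsilon R_j(u)\big)\,dx$$

*for every smooth solution of $u_t+Lu+\varepsilon uu_x=0$ over $I$, where $\varepsilon\in\{0,1\}$. The coefficients are smooth functions of $x$ supported in $\operatorname{supp}\psi$.*

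*Proof.* Write $u_k=\partial_x^ku$. Let $\mathcal P_n$ be the set of polynomials in $u_0,\dots,u_n$ with such coefficients. We compute modulo total $x$-derivatives.

If $F\in\mathcal P_n$, then $Fu_{n+1}$ is equivalent to an element of $\mathcal P_n$: subtract the total derivative of $\int_0^{u_n}F\,du_n$. This operation preserves the degree of homogeneity.

For $F\in\mathcal P_n$, put $F_k=\partial F/\partial u_k$. Then

$$\frac d{dt}\int F\,dx=-\sum_{k\le n}\int F_k\,\partial_x^k(Lu+\varepsilon uu_1)\,dx .$$

The term $F_ku_{k+5}$ is equivalent to $(\partial_x^2F_k)u_{k+3}$, where $\partial_x^2F_k\in\mathcal P_{n+2}$ and $k+3\le n+3$. It is therefore equivalent to an element of $\mathcal P_{n+2}$. The same holds for the other terms coming from $L$.

On the other hand, $F_k\partial_x^k(uu_1)\in\mathcal P_n+\mathcal P_nu_{n+1}$ is equivalent to an element of $\mathcal P_n$.

So the linear part of the equation preserves the degree and raises the order by at most two. The nonlinear part raises the degree by one and does not raise the order. The lemma follows by induction on $j$. ∎

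We next introduce the space of targets. Fix $m\ge3$ and put

$$M=\max(m,4),\qquad d=M-m\in\{0,1\},\qquad\epsilon_n(t)=2^{-nM/2}t^{-d/2}.$$

The weight in $t$ is present only when $m=3$.

We write $F=O_n(B)$, where $B$ may depend on $t$, if $F$ is smooth for $t\le2$ and $x\in I$, vanishes for $t\le2^{-n-1}$, and satisfies

$$|\partial_t^k\partial_x^lF|\le C_{kl}\,2^{nk}B\qquad\text{for all }k,l.$$

The constants must be independent of $n$ and of the parameters $\Lambda,n_0,h,\theta$ used below.

Let $\nabla_\delta h(t)=h(t)-h(t-\delta)$. We denote by $\mathcal Z$ the Zygmund-type space of continuous real functions on $(-\infty,2]$ that vanish for $t\le0$ and satisfy

$$[h]:=\sup_{0<\delta\le t\le2}t^d\delta^{-M}|\nabla_\delta^{M+1}h(t)|<\infty .$$

Taking $\delta=t$ gives $|h(t)|\le[h]t^m$.

**Lemma 3.2.**

*(a) If $h$ vanishes for $t\le0$ and $h^{(M-1)}$ is absolutely continuous, then $[h]\le C\|t^{d/2}h^{(M)}\|_{L^\infty(0,2)}$.*

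*(b) If $F_n=O_n(B2^n\epsilon_n^2)$ for a constant $B$, then $[\mathcal I\sum_nF_n]\le CB$, uniformly over finite sums.*

*(c) There are convolution operators $\Delta_n$, with smooth compactly supported kernels vanishing for $t\le2^{1-n}$, such that $\Delta_nh=O_n([h]\epsilon_n^2)$ and $\sum_{n\ge n_0}\Delta_nh=h$ for $t\le2^{-n_0}$.*

*(d) Closed balls of $\mathcal Z$ are compact for uniform convergence.*

*Proof.* In (a) and (b), integration bounds the function by $Ct^m$ times the right-hand side. This handles $\delta\ge t/(2M+2)$. For smaller $\delta$, only values on $[t/2,t]$ enter, and (a) follows from the mean value theorem. For (b), sum over $n$ the bounds

$$|\nabla_\delta^{M+1}\mathcal IF_n(t)|\le CB\,t^{-d}\,2^{n(1-M)}\delta\min\{1,(2^n\delta)^M\}.$$

For (c), fix $\vartheta\in C_c^\infty(1,2)$ with $\vartheta\ge0$ and $\int\vartheta=1$, and set

$$K_\delta h=h-\int\nabla_{\delta y}^{M+1}h\ \vartheta(y)\,dy .$$

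This is convolution with a fixed smooth kernel, rescaled to have support in $[\delta,(2M+2)\delta]$. By the definition of the norm,

$$|h-K_\delta h|(t)\le C[h]\,\delta^M\max(\delta,t)^{-d}.\tag{3.1}$$

With $\delta=2^{-n}$, put

$$\Delta_n=K_\delta^2-K_{2\delta}^2=(K_\delta+K_{2\delta})(K_\delta-K_{2\delta}).$$

Apply (3.1) to the second factor and let derivatives fall on the first. This gives the bound in (c), and the sum telescopes.

Finally, a closed ball is closed under uniform limits. By (3.1), it lies within $C\delta^m$ of its image under $K_\delta$, which is bounded and equi-Lipschitz. This proves (d). ∎

We now choose the waves. By dominated convergence (Wiener's lemma), the mean of

$$|\xi\tilde g(\xi)|^2=\iint e^{-i\xi(y-y')}\,dg(y)\,dg(y')$$

over $[R,1.1R]$ tends, as $R\to\infty$, to the sum of the squares of the jumps of $g$. By (H1), this sum is positive. Hence there is $c_*>0$ such that, for $\Lambda\ge1$ and all large $n$, we can choose $\xi_n$ with

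$$
(\Lambda2^n)^{1/4}\le\xi_n\le1.1\,(\Lambda2^n)^{1/4},\qquad|\xi_n\tilde g(\xi_n)|\ge c_*.\tag{3.2}
$$

Note that $\xi_{n+1}/\xi_n\ge2^{1/4}/1.1>1$. The corresponding time frequencies and group speeds are

$$\tau_n=\xi_n^5+\beta\xi_n^3-\alpha\xi_n,\qquad c_n=5\xi_n^4+3\beta\xi_n^2-\alpha\asymp\Lambda2^n .$$

At $\zeta=i\tau_n$ we have $\mu_1=i\xi_n$ and $\gamma_1=1/c_n$.

**Lemma 3.3.** *Let $a\in C_c^\infty(0,2)$ with $a=O_n(\epsilon_n)$, and let $n$ be large, depending on $\Lambda$. For $x\in I$ and $t\le2$,*

$$\mathcal S\Big(\frac{c_n}{\tilde g(\xi_n)}\,a\,e^{i\tau_nt}\Big)=V(t,x)\,e^{i(\tau_nt+\xi_nx)},$$

*where*

$$V=a+O_n(\Lambda^{-1}\epsilon_n),\qquad V_x=\frac{a'}{c_n}+O_n(\Lambda^{-2}\epsilon_n).$$

*Proof.* Write $\xi=\xi_n$. By causality, $V=0$ for $t\le2^{-n-1}$. On $\operatorname{Re}\eta=\sigma$,

$$\hat V(\eta,x)=\frac{c_ne^{-i\xi x}}{\tilde g(\xi)}\,\Gamma(i\tau_n+\eta,x)\,\hat a(\eta),\qquad|\hat a(\eta)|\le C_k(1+\xi^{-4}|\eta|)^{-k}.$$

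The region $|\eta|\ge\xi^{17/4}$ therefore contributes $O(\xi^{-\infty})$ to each derivative of $V$. The same is true for the polynomially bounded multipliers used below.

For $|\eta|\le\xi^{17/4}$, formula (2.4) shows that the multiplier of $\hat a$ equals, up to $O(\xi^{-\infty})$,

$$\int e^{\eta(x-y)/c_n}H(\eta,x-y)\,d\pi(y),$$

where

$$d\pi=\frac{e^{-i\xi y}\,dg}{i\xi\tilde g(\xi)},\qquad H(\eta,x)=\frac{i\xi c_n\gamma_1}{\mu_1}\,e^{(\mu_1-i\xi-\eta/c_n)x},$$

and $\mu_1,\gamma_1$ are evaluated at $i\tau_n+\eta$. The complex measure $\pi$ has total mass one. By (3.2), its total variation is bounded uniformly in $n$ and $\Lambda$.

On the complex disc $|\eta|\le\xi^{9/2}$ we have $\mu_1-i\xi-\eta/c_n=O(|\eta|^2\xi^{-9})=O(1)$. So $H$ and its $x$-derivatives are holomorphic and bounded there, for bounded $x$. Also $H(0,x)=1$. Cauchy's estimates give, for every $K$ and $|\eta|\le\xi^{17/4}$,

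$$H=1+\sum_{1\le k<K}H_k(x)\eta^k+O(\xi^{-K/4}),\qquad H_k=O(\xi^{-9k/2}),$$

with the same bounds for the $x$-derivatives.

The $k$-th term contributes

$$\int H_k(x-y)\,a^{(k)}\Big(t-\frac{y-x}{c_n}\Big)\,d\pi(y)$$

to $V$. The delay lies in $[0,C\Lambda^{-1}2^{-n}]$, so it changes $\epsilon_n$ by a bounded factor on the support of $a$. As $2^n\le\xi^4$, this contribution is $O_n(\xi^{-k/2}\epsilon_n)$. For any prescribed number of derivatives, the remainder is smaller than $\xi^{-1/2}\epsilon_n$ once $K$ is large, because $\epsilon_n\ge c\,\xi^{-2M}$. Hence

$$V=\int a\Big(t-\frac{y-x}{c_n}\Big)\,d\pi(y)+O_n(\xi^{-1/2}\epsilon_n).$$

Take $n$ so large that $\xi^{-1/2}\le\Lambda^{-2}$. Both assertions now follow from the mean value theorem, applied to $a$ and to $a'$. ∎

## 4. Control results

Let $\psi\in C_c^\infty(0,\infty)$ vanish on $[x_1,x_2]$. The solution of (2.5) satisfies

$$
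\frac d{dt}\int u\psi\,dx=\int u\,L\psi\,dx+\frac\chi2E_{\psi'}(u).\tag{4.1}
$$

### 4.1. Linear case

For $v=\mathcal Sf$ the last term of (4.1) is absent. Hence

$$\frac{d^k}{dt^k}\int v\omega\,dx=\int v\,L^k\omega\,dx\qquad\text{for every }k.$$

Every output of the linear equation is thus smooth, and all its derivatives vanish at $t=0$.

### 4.2. Nonlinear case

*Proof of Theorem 1.1.* Put $b=-\varphi^{(m)}(0)/m!>0$, $s=2M-2$ and $r=\frac s5-\frac1{50}$. Choose smooth nonnegative cutoffs $\chi_0,\chi_1$ such that $\chi_0=0$ for $t\le\frac12$, $\chi_0=1$ for $t\ge1$, $\chi_1=1$ for $t\le1$, and $\chi_1=0$ for $t\ge\frac32$.

**Step 1. The controls.** The function

$$\Sigma(t)=\sum_{n\in\mathbb Z}2^{-nm}(2^nt)^{-d}\chi_0(2^nt)^2$$

is smooth and positive for $t>0$, and $\Sigma(2t)=2^m\Sigma(t)$. Put

$$\rho(t)=\chi_0(t)\,t^{-d/2}\big(bt^m/\Sigma(t)\big)^{1/2}.$$

The last factor is invariant under $t\mapsto2t$. Consequently $|\rho^{(k)}|\le C_kt^{-d/2}$, $\rho\asymp t^{-d/2}$ for $t\ge1$, and

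$$\sum_{n\in\mathbb Z}2^{-nm}\rho(2^nt)^2=bt^m .$$

Let $\mathcal B=\{h\in\mathcal Z:[h]\le\varepsilon_0\}$. For $h\in\mathcal B$, define

$$a_n(t)=\chi_1(t)\big(2^{-nm}\rho(2^nt)^2+\Delta_nh(t)\big)^{1/2}.$$

By Lemma 3.2(c), we can fix $\varepsilon_0>0$ so that the radicand is comparable to $\epsilon_n^2$ for $t\ge2^{-n}$. For $t\le2^{1-n}$, its square root is $2^{-nm/2}\rho(2^nt)$. Hence $a_n$ is smooth and $a_n=O_n(\epsilon_n)$. Moreover,

$$
\sum_{n\ge n_0}a_n^2=bt^m+h\qquad\text{for }0\le t\le2^{-n_0}.\tag{4.2}
$$

Define

$$
f=f[h,\theta]=\sum_{n\ge n_0}f_n,\qquad f_n=2\operatorname{Re}\Big(e^{i\theta}\frac{c_n^{3/2}}{\tilde g(\xi_n)}\,a_n\,e^{i\tau_nt}\Big).
$$

Below, $o(1)$ denotes a quantity that tends to zero as $n_0\to\infty$ with $\Lambda$ fixed. It is uniform in $h\in\mathcal B$, in $\theta$, and over all truncations of this series.

By (3.2), $|f_n^{(k)}|\le C_{\Lambda,k}\,\xi_n^{5-s+5k}t^{-d/2}$, and $f_n$ is supported in $[2^{-n-1},\frac32]$. Interpolation gives $\|f_n\|_{r-1}\le C_\Lambda\sqrt n\,\xi_n^{-1/10}$. Summing over $n$, we find that $f$ is continuous for $t>0$ and

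$$
|f(t)|\le C_\Lambda t^{\frac m2-\frac74},\qquad\|f\|_{r-1}=o(1).\tag{4.3}
$$

Lemmas 2.1 and 2.2 therefore apply. We shall prove that

$$
\Big[Y_f+\sum_{n\ge n_0}a_n^2\Big]\le\frac C\Lambda+o(1),\tag{4.4}
$$

with $C$ independent of $\Lambda$.

Since $[\,\cdot\,]$ is lower semicontinuous under uniform convergence, it suffices to prove (4.4) for truncated series. We may thus assume that $u$ is smooth over $I$ and vanishes near $t=0$. Call a smooth function $F$, vanishing near $t=0$, *negligible* if $|F^{(M)}|\le o(1)t^{-d/2}$ on $(0,2]$. Then $[F]=o(1)$ by Lemma 3.2(a).

**Step 2. Reduction to the linear waves.** Iterating (4.1) gives, on $[0,2]$,

$$
Y_f=\mathcal I^M\!\int u\,L^M\omega\,dx+\frac12\sum_{i=0}^{M-1}\mathcal I^{i+1}E_{\psi_i}(u),\qquad\psi_i=(L^i\omega)'.\tag{4.5}
$$

The first term is negligible, because $\|u\|_{X^r}=o(1)$.

Write $u=v+w$ with $v=\mathcal Sf$. Let $V_n$ be given by Lemma 3.3 with $a=a_n$. Over $I$,

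$$v=\sum_nv_n,\qquad v_n=2c_n^{1/2}\operatorname{Re}\big(V_n\,e^{i(\theta+\tau_nt+\xi_nx)}\big),$$

and $|c_n^{1/2}\partial_x^lV_n|\le C_{\Lambda,l}\,\xi_n^{-s}t^{-d/2}$. Lemma 3.1 with $j=M-1$, so that $2j=s$, gives

$$
\frac{d^{M-1}}{dt^{M-1}}\big(E_{\psi_i}(u)-E_{\psi_i}(v)\big)=\int\big(Q_j(v+w)-Q_j(v)+R_j(u)\big)\,dx.\tag{4.6}
$$

By Lemma 2.2, $\partial_x^lw=o(1)$ in $C^{1/5}(I)$ for $l\le s$. The terms of $Q_j(v+w)$ that are quadratic in $w$ are therefore $o(1)$.

For the mixed terms, recall that the Fourier transform of a compactly supported $C^{1/5}$ function is $O(|\xi|^{-1/5})$. For $k,l\le s$ and any coefficient $\psi$ of $Q_j$, this gives

$$\Big|\int\psi\,\partial_x^kv_n\,\partial_x^lw\,dx\Big|\le o(1)\,\xi_n^{-1/5}t^{-d/2},$$

which is summable in $n$.

Finally, $R_j$ involves only derivatives of order $k\le s-2$. For these,

$$|\partial_x^ku|\le o(1)+C_\Lambda t^{-d/2}\sum_{n\ge n_0,\ 2^{-n-1}\le t}2^{-n/2}\le\min\{C_\Lambda,\ o(1)t^{-d/2}\}.$$

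We use the second bound on one factor of each monomial and the first on the others. Altogether, (4.6) is bounded by $o(1)t^{-d/2}$. Up to negligible terms, we may therefore replace $E_{\psi_i}(u)$ by $E_{\psi_i}(v)$ in (4.5).

**Step 3. The mean level.** Expanding the square gives

$$E_{\psi_i}(v)=2\sum_nc_n\int|V_n|^2\psi_i\,dx+\text{oscillatory terms}.$$

An oscillatory term with indices $n\ge n'$ has spatial frequency $\xi_n+\xi_{n'}$, or $\xi_n-\xi_{n'}$ with $n>n'$. This frequency is at least $c\,\xi_n$. Integration by parts in $x$ shows that the term is $O(\xi_n^{-\infty})$ in every $C^k([0,2])$. These terms are thus negligible in total.

For $i\ge1$, the $M$-th derivative of $\mathcal I^{i+1}\sum_nc_n\int|V_n|^2\psi_i\,dx$ is at most

$$C_\Lambda t^{-d}\sum_{n\ge n_0,\ 2^{-n-1}\le t}2^{-n}=o(1)\,t^{-d/2}.$$

Only $i=0$ remains. By Lemma 3.3 and $\int\omega=1$,

$$c_n\int|V_n|^2\omega'\,dx=-2c_n\operatorname{Re}\int\omega\,\overline{V_n}\,\partial_xV_n\,dx=-(a_n^2)'+O_n(\Lambda^{-1}2^n\epsilon_n^2).$$

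Lemma 3.2(b) now gives (4.4).

**Step 4. The fixed point.** For small $T_1>0$, put

$$h_0(t)=\big(-\varphi(t)-bt^m\big)\chi_1(t/T_1),\qquad t\ge0.$$

If $m\ge4$, then $\sup|h_0^{(m)}|\to0$ as $T_1\to0$. If $m=3$, then $h_0^{(4)}$ is bounded uniformly in $T_1$ and is supported in $[0,2T_1]$. In both cases, Lemma 3.2(a) lets us fix $T_1$ with $[h_0]\le\varepsilon_0/2$.

Next choose $\Lambda$, and then $n_0$, so that the right side of (4.4) is at most $\varepsilon_0/2$. For each $\theta$, the map

$$\Theta(h)=h_0+Y_{f[h,\theta]}+\sum_{n\ge n_0}a_n^2$$

sends $\mathcal B$ into itself.

This map is continuous for uniform convergence. Indeed, each $a_n$ depends continuously on $h$ in every $C^k$. The series $\sum f_n$ and $\sum a_n^2$ converge in $\mathcal H^{r-1}$ and $C([0,2])$, respectively, uniformly on $\mathcal B$. Lemma 2.1 then gives the continuity of the output.

By Lemma 3.2(d) and Schauder's theorem, $\Theta$ has a fixed point $h$. Put $f^\theta=f[h,\theta]$ and $T_0=\min(T_1,2^{-n_0})$. By (4.2), the equation $h=\Theta(h)$ reduces on $[0,T_0]$ to $Y_{f^\theta}=\varphi$. The bound on $f^\theta$ is (4.3).

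**Step 5. The controls are distinct.** Let $\vartheta$ be as in the proof of Lemma 3.2. On the support of $\vartheta(2^nt)$ we have $a_n=2^{-nm/2}\rho(2^nt)$. Hence

$$\int f^\theta(t)\,e^{-i\tau_nt}\vartheta(2^nt)\,dt=e^{i\theta}\,\frac{c_n^{3/2}}{\tilde g(\xi_n)}\,2^{-n(1+m/2)}\int\rho\,\vartheta\,dt+O(\xi_n^{-\infty}).$$

To see the error bound, consider any other term, coming from $f_{n'}$, and put $n''=\max(n,n')$. Its frequency is at least $c\,2^{5n''/4}$, while each derivative of its amplitude costs only $2^{n''}$. Repeated integration by parts gives the bound.

The coefficient of $e^{i\theta}$ is independent of $\theta$, and its modulus is bounded below by a fixed power of $\xi_n^{-1}$. Letting $n\to\infty$, we recover $\theta$ from the restriction of $f^\theta$ to any interval $(0,\delta)$. ∎

### 4.3. Necessary conditions

*Proof of Theorem 1.2.* Replace $f$ by $f\mathbf 1_{(0,T_1)}$, with $T_1\le\min(T,1)$ so small that Lemma 2.1 applies with $r=1$. By uniqueness, the solution is unchanged on $[0,T_1]$. Up to exponentially small errors, it therefore suffices to estimate $\hat Y_f(z)$ for the solution $u\in X^1$ of (2.5).

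We work on the line $\zeta=z/2+i\tau$, where $\lambda\ge cz^{1/5}$. For functions of $\tau$, put

$$(F_1,F_2)=\frac1{2\pi}\int F_1\overline{F_2}\,d\tau,\qquad|F|_0^2=(F,F),\qquad|F|_\pm=|\lambda^{\pm2}F|_0 .$$

Let $U(x)$ and $N(x)$ be the transforms of $u(\cdot,x)$ and $\frac12\chi u^2(\cdot,x)$ on this line. Then

$$|U(x)|_0^2=\int e^{-zt}u^2\,dt\le Ce^{-2x},\qquad N(x)=k_x*U(x),$$

where $k_x(\tau)=\frac1{4\pi}\int e^{-i\tau t}\chi u\,dt$. Since $u\in X^1$ is real,

$$
k_x(-\tau)=\overline{k_x(\tau)},\qquad\int\langle\tau\rangle^{2/5}|k_x|\,d\tau\le Ce^{-x}.\tag{4.7}
$$

Write $\lambda'=\lambda(\tau')$. As $\lambda^2\le C\langle\tau-\tau'\rangle^{2/5}\lambda'^2$, convolution with $k_x$ has norm at most $Ce^{-x}$ for each of the three norms.

**Step 1. The weight on the right.** Put $\ell=cz^{1/5}$. By (2.2) and (2.5),

$$|U(x)|_0\le Ce^{-\ell(x-x_2)_+}+Cz^{-3/5}\int_0^\infty e^{-\ell(x-y)_+}e^{-y}|U(y)|_0\,dy .$$

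The function $q(x)=\min\{(x-x_2)_+,1\}$ satisfies $q(x)-q(y)\le(x-y)_+$. Multiply by $e^{\ell q(x)}$, take the supremum and absorb the last term. This gives $|U(x)|_0\le Ce^{-\ell q(x)}$, and (i) follows from the Cauchy–Schwarz inequality.

From now on, $\omega$ is on the left. The same absorption, in the norm $|\cdot|_-$ and without the exponential weight, gives

$$
\sup_x|U(x)|_-+\int_0^\infty|N(y)|_-\,dy\le Cz^{-7/5}|\hat f|_0 .\tag{4.8}
$$

**Step 2. A test function and a majorant.** Fix a large integer $K$, and put

$$\delta=z^{-1/10},\qquad\psi=\sum_{i<K}z^{-i-1}L^i\omega,\qquad W=\delta^K+\sum_{k<K}\delta^k|\omega^{(k)}| .$$

Since $(z-L)\psi=\omega-z^{-K}L^K\omega$, the Laplace transform of (4.1) gives

$$
\hat Y_f(z)=\frac12\int|U(x)|_0^2\,\psi'(x)\,dx+O(\delta^K).\tag{4.9}
$$

For every $k$ we have $|\omega^{(k)}|\le C_k\delta^{-k}W$. Hence

$$
|z\psi-\omega|\le Cz^{-1/2}W,\qquad|\psi'|\le Cz^{-9/10}W.\tag{4.10}
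$$

Taylor's formula, the equivalence of norms on polynomials of degree below $K$, and the hypothesis $\omega\ge0$ give

$$
W(y)\le C\Big(1+\frac{|x-y|}\delta\Big)^KW(x),\qquad W(x)\asymp\delta^K+\frac1\delta\int_{|x'-x|\le\delta}\omega(x')\,dx'.\tag{4.11}
$$

By the first property and the Cauchy–Schwarz inequality, convolution with $\ell e^{-\ell|x|}$ is bounded on $L^2(W\,dx)$, uniformly for $\ell\ge1/\delta$.

**Step 3. The propagating part.** Put $\nu=\gamma\mu$, so that $|\nu|\le C\lambda^{-3}$. For $x\in I$, write $U=A+B$, where

$$
A(x)=\frac\gamma\mu\,\hat f\int e^{\mu(x-y)}\,dg(y)-\nu\int_x^\infty e^{\mu(x-y)}N(y)\,dy.\tag{4.12}
$$

Then $A_x=\mu A+\nu N$. By (2.3) and (2.4),

$$|B(x)|\le C\lambda^{-3}\int e^{-c\lambda|x-y|}|N(y)|\,dy+Ce^{-c\lambda}\Big(|\hat f|+\int|N(y)|\,dy\Big).$$

Set

$$\mathcal M=\int\omega\,|A|_-^2\,dx,\qquad\mathcal N=\int_0^\infty W|U|_-^2\,dx .$$

Apply the convolution bound of Step 2 for each $\tau$, and use $|N|_-\le C|U|_-$. This yields

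$$
\int_IW\big(|B|_+^2+|A|_-^2\big)\,dx\le C\mathcal N+C\delta^K.\tag{4.13}
$$

By (2.1), $\lambda^{-7}e^{-c\kappa}\le\lambda^{-7}e^{-c'z/\lambda^4}\le Cz^{-7/4}$. Since $I$ is at a positive distance from $\operatorname{supp}g$, the first term of (4.12) has $|\cdot|_-$ norm at most $Cz^{-7/4}|\hat f|_0$. By (4.8), the second has norm at most $Cz^{-2}|\hat f|_0$. Therefore

$$
\mathcal M\le\sup_I|A|_-^2\le Cz^{-7/2}\int e^{-zt}f^2\,dt.\tag{4.14}
$$

We next show that $\mathcal M$ controls $\mathcal N$. Put $N^*(x)=\int e^{-|x-y|/\delta}|N(y)|\,dy$. For $x\in\operatorname{supp}\omega$, $|x'-x|\le\delta$ and every $\tau$,

$$|A(x)|\le C|A(x')|+C\lambda^{-3}N^*(x)+Ce^{-c/\delta}|\hat f| .$$

When $\kappa\le1/\delta$, this follows by integrating $A_x=\mu A+\nu N$ from $x'$ to $x$. When $\kappa>1/\delta$, it follows directly from (4.12).

Take the squared $|\cdot|_-$ norm, multiply by $\omega(x')/\delta$, and integrate in $x'$ and $x$. By (4.11),

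$$\int_{\operatorname{supp}\omega}W|A|_-^2\,dx\le C\mathcal M+Cz^{-6/5}\mathcal N+C\delta^K.$$

Also, $W=\delta^K$ outside $\operatorname{supp}\omega$, and $|B|_-\le Cz^{-4/5}|B|_+$. Using (4.13) and absorbing, we obtain for large $z$

$$
\mathcal N\le C\mathcal M+C\delta^K.\tag{4.15}
$$

**Step 4. The propagating energy increases towards the source.** We have

$$\partial_x|A|_0^2=2(\kappa A,A)+2\operatorname{Re}\big(\nu\,(k_x*A),A\big)+2\operatorname{Re}\big(\nu\,(k_x*B),A\big).$$

The last term is $O(|B|_+|A|_-)$. By the symmetry in (4.7), the middle term equals

$$\frac1{2\pi}\iint\big(\nu(\tau)+\overline{\nu(\tau')}\big)\,k_x(\tau-\tau')\,A(\tau')\overline{A(\tau)}\,d\tau'\,d\tau .$$

We claim that

$$
\lambda^2\lambda'^2\big|\nu(\tau)+\overline{\nu(\tau')}\big|\le Cz^{1/5}\langle\tau-\tau'\rangle^{2/5}.\tag{4.16}
$$

The function $\nu=-\mu/P'(\mu)$ is imaginary when $\mu$ is imaginary, and its $\mu$-derivative is $O(\lambda^{-4})$. Hence $|\operatorname{Re}\nu|\le Cz\lambda^{-8}$, and $|\partial_\tau\nu|\le C\lambda^{-8}$ for $\tau\ne0$.

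If $|\tau|\ge z$ and $|\tau-\tau'|\le|\tau|/2$, the left side of (4.16) is thus at most

$$C\lambda^{-4}\big(|\tau-\tau'|+z\big)\le C\big(|\tau-\tau'|^{1/5}+z^{1/5}\big).$$

Otherwise $\max(\lambda,\lambda')^5\le C(z+|\tau-\tau'|)$, and the left side is at most $C\max(\lambda,\lambda')^2/\min(\lambda,\lambda')$. This proves (4.16).

By (4.7), (4.16) and Young's inequality,

$$
\partial_x|A|_0^2=2(\kappa A,A)+O\big(z^{1/5}(|A|_-^2+|B|_+^2)\big).\tag{4.17}
$$

By (2.1), the main term satisfies $(\kappa A,A)\asymp z|A|_-^2$.

**Step 5. Conclusion.** We have $\big||U|_0^2-|A|_0^2\big|\le C(|A|_-^2+|B|_+^2)$. Use this to replace $U$ by $A$ in (4.9), and integrate by parts. Then (4.10), (4.13) and (4.17) give

$$\hat Y_f(z)=-\frac1z\int\omega\,(\kappa A,A)\,dx+O\big(z^{-1/2}\mathcal N+\delta^K\big).$$

In view of (4.15), for large $z$,

$$-C\mathcal M-C\delta^K\le\hat Y_f(z)\le-c\mathcal M+C\delta^K .$$

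Taking $K\ge10J$ and using (4.14) proves (ii). ∎

### 4.4. The classification of non-flat targets

*Proof of Corollary 1.3.* Suppose that the three conditions hold. Then $m\ge3$, and $t^{m/2-7/4}\in L^p(0,1)$. Theorem 1.1 provides a continuum of controls.

Conversely, suppose that $Y_f=\varphi$ on $[0,T_0]$ with $f\in L^p$. As $z\to\infty$,

$$\int_0^{T_0}e^{-zt}Y_f\,dt\sim\varphi^{(m)}(0)\,z^{-m-1}.$$

Theorem 1.2 with $J=m+2$ shows that $\omega$ is on the left and that $\varphi^{(m)}(0)<0$. It also gives

$$z^{-m-1}\le Cz^{-7/2}\int_0^{T_0}e^{-zt}f^2\,dt .$$

If $p<\infty$, the last integral is $o(z^{2/p-1})$, by Hölder's inequality and the absolute continuity of $\int|f|^p$. Hence $m>\frac72-\frac2p$. If $p=\infty$, the case $p=4$ gives $m>3$, and so $m\ge4$. ∎

## 5. Further comments

### 5.1. Comments about the main results

- The jump of $g$ is used only for the lower bound in (3.2), so Theorem 1.2 does not need it.
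- The sign of $\omega$ is used only in Theorem 1.2(ii). Theorem 1.1 holds for every real $\omega\in C_c^\infty(0,x_1)$ with $\int\omega=1$.
- As a statement about inverse problems, Theorem 1.1 shows that the uniqueness of the source proved in [6] can fail without (1.3), even among continuous controls.
- The results concern zero initial and boundary data, and the tracking time $T_0$ depends on the target. We make no claim about tracking on a prescribed interval.

### 5.2. Flat targets

Corollary 1.3 decides the short-time problem for every nonzero real-analytic target. It says nothing about flat targets, since Theorem 1.2 disregards terms that decay faster than every power of $z$. The simplest flat target already leads to an open problem.

**Question.** *Under (H1) and (H2), does $Y_f=0$ on $[0,T]$ imply $f=0$?*

## References

[1] O. S. Balashov, A. V. Faminskii, *On direct and inverse problems for odd-order systems of quasilinear evolution equations*, arXiv:2411.15810.

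[2] O. S. Balashov, A. V. Faminskii, *Inverse problems with integral conditions for the generalized Korteweg–de Vries equation*, arXiv:2512.18649.

[3] J. A. Bárcena-Petisco, E. Zuazua, *Tracking controllability for the heat equation*, arXiv:2310.00314.

[4] K. Beauchard, F. Marbach, *Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations*, arXiv:1712.09790.

[5] R. de A. Capistrano-Filho, L. S. de Sousa, *Control results with overdetermination condition for higher order dispersive system*, arXiv:2103.08495.

[6] R. de A. Capistrano-Filho, L. S. de Sousa, F. A. Gallego, *Control of Kawahara equation with overdetermination condition: The unbounded cases*, arXiv:2110.08803.

[7] J.-M. Coron, E. Crépeau, *Exact boundary controllability of a nonlinear KdV equation with critical lengths*, J. Eur. Math. Soc. 6 (2004).

[8] L. Davron, P. Lissy, *Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2*, arXiv:2511.07326.

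[9] A. V. Faminskii, *Controllability problems for the Korteweg–de Vries equation with integral overdetermination*, Differ. Equ. 55 (2019).

[10] A. V. Faminskii, *Control problems with an integral condition for Korteweg–de Vries equation on unbounded domains*, J. Optim. Theory Appl. 180 (2019).

[11] N. Gismondi, K. Ma, M. Pathak, A. F. Radu, *Non-unique solutions to the periodic gKdV equation*, arXiv:2606.06916.

[12] L. Hörmander, *On the Nash–Moser implicit function theorem*, Ann. Acad. Sci. Fenn. Ser. A I Math. 10 (1985).

[13] A. Källén, *Isometric embedding of a smooth compact manifold with a metric of low regularity*, Ark. Mat. 16 (1978).

[14] T. Kawahara, *Oscillatory solitary waves in dispersive media*, J. Phys. Soc. Japan 33 (1972).

[15] B. Laroche, P. Martin, P. Rouchon, *Motion planning for the heat equation*, Int. J. Robust Nonlinear Control 10 (2000).

[16] M. S. Longuet-Higgins, R. W. Stewart, *Radiation stress and mass transport in gravity waves, with application to 'surf beats'*, J. Fluid Mech. 13 (1962).

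[17] F. Marbach, *An obstruction to small time local null controllability for a viscous Burgers' equation*, arXiv:1511.04995.

[18] E. V. Martynov, *Inverse problems for the generalized Kawahara equation*, Lobachevskii J. Math. 43 (2022).

[19] P. Martin, I. Rivas, L. Rosier, P. Rouchon, *Exact controllability of a linear Korteweg–de Vries equation by the flatness approach*, arXiv:1804.06209.

[20] A. I. Prilepko, D. G. Orlovsky, I. A. Vasin, *Methods for Solving Inverse Problems in Mathematical Physics*, Marcel Dekker, 1999.

[21] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).
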